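# On the Price of Anarchy under General Time Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a mean-field game in which agents repeatedly choose congestible actions and discount their rewards. Li, Dimakis and Courcoubetis showed that its price of anarchy (PoA) is infinite under exponential discounting, and is 2 under power law discounting provided that a stationary equilibrium exists, which it may not. We remove this proviso and treat every positive, continuous, nonincreasing discount function $d$. We extend the game to time-varying populations by processor sharing and show that a dynamic equilibrium always exists (if total utility diverges, best responses are defined by finite deviations). For monotone sojourn times, including those caused by shared resources, the PoA is exactly $2/\theta(d)$. Here $\theta(d)$ is the limit, as $h\to\infty$, of the lower long-run average of $d(t+h)/d(t)$. Thus the PoA is 2 for all subexponential discounting, and every value in $[2,\infty]$ occurs. We also consider sophisticated agents, who cannot commit to future actions. For convex $d$ tending to zero and rate monotone sojourn times, their stationary equilibria exist and have PoA exactly $1+\sup_y \int_0^y d/(y\,d(y))$. For $d(t)=t^{-\alpha}$ this is $1+1/(1-\alpha)$ if $0<\alpha<1$ and infinite if $\alpha\ge1$.

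## 1 Introduction

Couriers, drivers and users of computing platforms choose one task after another, and each choice changes how long the tasks of others take. The system is judged by its long-run output, whereas its participants value early rewards more than late ones. The *price of anarchy* (PoA) of such a system therefore reflects both congestion and impatience.

Without discounting, Courcoubetis and Dimakis [3,4] proved that the PoA of a closed population of identical agents is 2, even when resources are shared. Li, Dimakis and Courcoubetis [9] introduced time preferences into the stateless version of this game, and theirs is the work closest to ours. For rate monotone sojourn times they proved two results. Under exponential discounting $e^{-\beta t}$, the PoA is $1+(e^{\beta L}-1)/(\beta L)$ if sojourn times are at most $L$, and so is infinite in general. Under power law discounting $t^{-\alpha}$, the PoA is 2 among games that have a stationary equilibrium.

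These results leave three questions. First, for $\alpha>1$ even simple two-action games have no stationary equilibrium [9], and the bound says nothing about them. Second, two families of discount functions do not show which property of a time preference governs efficiency. Third, the agents of [9] follow the plan they prefer at time 0, although under non-exponential discounting they may later wish to revise it [13]. We answer all three.

Several ideas come from earlier work. Transferring equilibrium bounds to time averages of low-regret play is due to Blum, Even-Dar and Ligett [1] and Roughgarden [12]. Hutter [7] relates generally discounted and average values of a reward sequence, without congestion. Equilibria among the successive selves of an agent go back to [11,13]. Kleinberg, Oren and Raghavan [8] bound the loss of a single sophisticated quasi-hyperbolic agent on a finite task graph.

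Our main findings are:

- **A formula for every discount function.** When the game is extended to time-varying populations by processor sharing, a dynamic equilibrium always exists (Theorem 1). Under a monotonicity assumption weaker than that of [9], the PoA is exactly $2/\theta(d)$ (Theorem 2). It equals 2 for every power law, with no existence hypothesis. The bound of [9] for bounded sojourn times extends to all dynamic equilibria and all $d$ with a positive asymptotic discount rate (Proposition 2).
- **A dichotomy in the original model.** For stationary equilibria as defined in [9], and every summable $d$, the PoA is either 2 or $\infty$. We give the exact criterion (Theorem 3).
- **The role of commitment.** For sophisticated agents and convex $d$ tending to zero, stationary equilibria always exist, and we find the exact PoA under both monotonicity assumptions (Theorem 4). The exponential formula of [9] is a special case. For power laws the PoA now depends on the exponent.

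Only the first group of results uses our dynamic extension. The others need only steady-state sojourn times, as in [9].

Section 2 describes the game. Section 3 treats agents who commit to a plan, and Section 4 treats agents who cannot. Section 5 lists open questions. Proofs that are only sketched in the text are given in full in the appendices.

## 2 Game Model

A mass $m>0$ of nonatomic agents chooses repeatedly from a finite set $A$ of actions. Action $i$ pays $r_i>0$ on completion, and the agent then starts her next action. A reward $r$ received after time $t$ has utility $r\,d(t)$.

Throughout, a *discount function* is a continuous nonincreasing function $d:(0,\infty)\to(0,\infty)$. It is *summable* if $\int_1^\infty d<\infty$.

### 2.1 Sojourn Times

Let $\mathcal U=\{\mu\in\mathbb R_+^A:\sum_i\mu_i\le m\}$, and let $\mathcal U_m$ be the subset with total mass $m$. The *sojourn time* of action $i$ is a continuous function $\tau_i:\mathcal U\to(0,\infty)$. Write $\tau_-$ and $\tau_+$ for the least and greatest values of these functions, and $r_+=\max_i r_i$. The action rate and the reward rate of action $i$ are
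$$x_i(\mu)=\frac{\mu_i}{\tau_i(\mu)},\qquad F_i(\mu)=\frac{r_i}{\tau_i(\mu)}.$$

**Assumption 1** (rate monotonicity [9]). For all $i$ and $\mu,\mu'\in\mathcal U$, if $x_i(\mu)<x_i(\mu')$ then $\tau_i(\mu)\le\tau_i(\mu')$.

**Assumption 2** (aggregate monotonicity). For all $\mu,\mu'\in\mathcal U$,
$$\sum_i\big(x_i(\mu)-x_i(\mu')\big)\big(\tau_i(\mu)-\tau_i(\mu')\big)\ge0 .$$

Assumption 1 implies Assumption 2 term by term. It holds in the *constant action execution time model* $\tau_i=\max\{t_i,\mu_i/b_i\}$ of [9], where $b_i\in(0,\infty]$.

Assumption 2 also covers shared resources, as in [3] and [9, Section 5]. There $\tau_i=t_i+\sum_l\gamma_{il}w_l$, the load $y_l=\sum_i\gamma_{il}x_i$ is at most $b_l$, and the waiting time $w_l\ge0$ vanishes if $y_l<b_l$. The sum in Assumption 2 then equals $\sum_l(y_l-y'_l)(w_l-w'_l)$, whose terms are nonnegative.

In [9], sojourn times are specified only in steady state. We extend them by load-dependent processor sharing [2]: when the distribution is $\mu(t)$, every agent executing $i$ progresses at speed $1/\tau_i(\mu(t))$. For a measurable path $\mu:[0,\infty)\to\mathcal U_m$, put
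$$X_i(t)=\int_0^t\frac{ds}{\tau_i(\mu(s))},\qquad T_i(t)=X_i^{-1}\big(X_i(t)+1\big).$$
An execution of $i$ started at $t$ ends at $T_i(t)$. The map $T_i$ is increasing, and $\tau_-\le T_i(t)-t\le\tau_+$. On a constant path, $T_i(t)=t+\tau_i(\mu)$, as in [9].

### 2.2 Stationary and Dynamic Equilibrium

A *plan* is a sequence $a\in A^{\mathbb N}$. Against a given path, its completion times are $S_0=0$ and $S_k=T_{a_k}(S_{k-1})$. Its total utility is $V(a)=\sum_{k\ge1}r_{a_k}d(S_k)$.

A plan is *unimprovable* if no initial segment of it can be replaced by a finite sequence of actions that ends strictly earlier and has strictly greater utility. This is a variant of Halkin's finite optimality [6].

If $d$ is summable, a *best response* is a plan that maximizes $V$. Otherwise $V\equiv\infty$, and a best response is an unimprovable plan. Best responses are unimprovable in the summable case too, because ending a segment earlier brings all later rewards forward.

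**Definition 1.** A *dynamic equilibrium* is a Borel measure $P$ of mass $m$ on $A^{\mathbb N}$, together with a path $\mu(\cdot)$, such that

(a) for almost every $t$ and all $i$, $\mu_i(t)$ is the $P$-mass of plans executing $i$ at time $t$;

(b) $P$-almost every plan is a best response to $\mu(\cdot)$.

For $\mu\in\mathcal U_m$, let $\sigma_i(\mu)=x_i(\mu)/\sum_jx_j(\mu)$. This is the stationary strategy compatible with $\mu$.

**Definition 2** ([9]). For summable $d$, a distribution $\mu\in\mathcal U_m$ is a *stationary equilibrium* if drawing actions independently from $\sigma(\mu)$ maximizes expected total utility against the constant path $\mu$.

Every stationary equilibrium yields a dynamic equilibrium with constant path $\mu$. Indeed, almost every plan drawn from $\sigma(\mu)$ maximizes $V$, and $V$ is continuous in the product topology. So the constant plan $(i,i,\dots)$ is a best response whenever $\mu_i>0$, and we give it mass $\mu_i$.

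### 2.3 Social Optimum and Price of Anarchy

The social welfare is $\mathrm{SW}(\mu)=\sum_ir_ix_i(\mu)=\sum_i\mu_iF_i(\mu)$. Let $\mu^*$ maximize it over $\mathcal U$, with value $\mathrm{SW}^*$. The welfare of a path is
$$\underline{\mathrm{SW}}=\liminf_{T\to\infty}\frac1T\int_0^T\mathrm{SW}(\mu(t))\,dt .$$
In a dynamic equilibrium the integral differs from the reward collected by time $T$ by at most $mr_+$.

The PoA of a class of games and equilibria is the supremum of the ratio of $\mathrm{SW}^*$ to the equilibrium welfare. A positive number divided by 0 is $\infty$.

The next lemma is the only place where the upper bounds on the PoA use monotonicity. Part (a) is a time-averaged form of the argument in [9].

**Lemma 1.** Fix a path and a bounded time interval. Let $\overline{\mathrm{SW}}$ be the average of $\mathrm{SW}(\mu(t))$ over the interval, and let $\bar F$ be the largest of the averages of the $F_i(\mu(t))$.

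(a) Under Assumption 1, $\mathrm{SW}^*\le\overline{\mathrm{SW}}+m\bar F$.

(b) Under Assumption 2, $\mathrm{SW}^*\le2m\bar F$.

*Proof.* (a) For each $i$ and $\mu$, either $x_i(\mu^*)\le x_i(\mu)$ or $\tau_i(\mu)\le\tau_i(\mu^*)$. In both cases $r_ix_i(\mu^*)\le r_ix_i(\mu)+\mu_i^*F_i(\mu)$. Sum over $i$ and average over time.

(b) Expanding Assumption 2 gives $\sum_ix_i(\mu^*)\tau_i(\mu)\le\sum_i(\mu_i+\mu_i^*)\le2m$. Let $\bar\tau_i$ be the average of $\tau_i(\mu(t))$. Jensen's inequality gives $r_i\le\bar F\bar\tau_i$. Hence $\mathrm{SW}^*\le\bar F\sum_ix_i(\mu^*)\bar\tau_i\le2m\bar F$. ∎

## 3 General Discounting with Commitment

### 3.1 Existence of Dynamic Equilibrium

**Theorem 1.** For every discount function, every game has a dynamic equilibrium. Neither monotonicity assumption is needed.

*Sketch of Proof:* We seek a fixed point in the pair $(P,X)$. The distribution induced by such a pair can jump, but only at countably many times, so the new functions $X_i$ depend continuously on the pair. Non-summable $d$ is handled by a limit. See Appendix A. ∎

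### 3.2 Price of Anarchy

For $h>0$ define
$$q_h(t)=\frac{d(t+h)}{d(t)},\qquad\theta_h=\liminf_{T\to\infty}\frac1T\int_0^Tq_h(t)\,dt,\qquad\theta(d)=\lim_{h\to\infty}\theta_h .$$
The limit exists because $\theta_h\in[0,1]$ is nonincreasing in $h$. It measures the average fraction of a reward's value that survives a long postponement.

**Theorem 2.** For every discount function $d$, the PoA of dynamic equilibria over games satisfying Assumption 2 is
$$\mathrm{PoA}=\frac2{\theta(d)} .$$
The lower bound holds already for three actions in the constant action execution time model, and even for the best equilibrium of each game. In particular, the same formula holds under Assumption 1.

*Sketch of Proof:* During $[t,t+h]$, an agent could repeat the action with the best average reward rate. Since she does not gain by doing so, she earns at least a fraction $q_h(t)$ of that reward, up to a boundary term. Lemma 1(b) then gives the upper bound.

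For the lower bound, we add a short and nearly worthless action to a pair of actions that loses a factor 2. The productive action is then used only near intervals on which $d$ falls by a bounded factor. Comparing two time scales shows that such times have lower density at most $\theta(d)+o(1)$. See Appendix B. ∎

**Corollary 1.** In Theorem 2, the PoA is 2 whenever $t^{-1}\log d(t)\to0$. This includes $t^{-\alpha}$ for all $\alpha\ge0$, hyperbolic discounting, and $e^{-t^\gamma}$ for $0<\gamma<1$. As $d$ varies, the PoA takes every value in $[2,\infty]$.

*Proof.* Let $f=-\log d$, so that $1-q_h(t)\le f(t+h)-f(t)$. The integral of the right side over $[1,T]$ is at most $h(f(T+h)-f(1))=o(T)$. Hence $\theta_h=1$ for every $h$.

For the last claim, fix $p\in[0,1]$. On each interval $[k^2,(k+1)^2]$, let $d$ be constant on the first fraction $p$ and decay exponentially at rate 1 on the rest. Then $\theta_h=p+(1-p)e^{-h}$, so $\theta(d)=p$. ∎

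When $\theta(d)=1$, the welfare of each individual game is also unaffected by discounting. This was shown in [9] for stationary equilibria and $\alpha\le1$.

**Proposition 1.** Suppose $\theta(d)=1$ and Assumption 1 holds. Let $\mu^\dagger\in\mathcal U_m$ be an undiscounted equilibrium, that is, a distribution supported on $\arg\max_iF_i(\mu^\dagger)$. Then every dynamic equilibrium satisfies
$$\frac1T\int_0^T\mathrm{SW}(\mu(t))\,dt\to\mathrm{SW}(\mu^\dagger).$$

The proof is in Appendix C. At the other extreme, the bound of [9] for exponential discounting depends only on the tail of $d$, and it holds without stationarity.

**Proposition 2.** Suppose that, for some $\beta>0$ and every $h>0$, $q_h(t)\to e^{-\beta h}$ as $t\to\infty$. Let $0<L<\infty$ and $M=(e^{\beta L}-1)/(\beta L)$. Over games satisfying Assumption 1 with $\tau_+\le L$, the PoA of dynamic equilibria is $M+1$.

The proof is in Appendix D.

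### 3.3 Price of Anarchy of Stationary Equilibria

For stationary equilibria, the average in the definition of $\theta_h$ is replaced by a supremum.

**Theorem 3.** Let $d$ be summable. Over games that satisfy Assumption 2 and have a stationary equilibrium, the PoA of stationary equilibria is
$$\begin{cases}2&\text{if }\sup_{t>0}q_h(t)=1\text{ for every }h>0,\\ \infty&\text{otherwise.}\end{cases}$$
The same holds under Assumption 1.

The proof is in Appendix E. For the functions in the proof of Corollary 1 with $0<p<1$, stationary equilibria have PoA 2 and dynamic equilibria have PoA $2/p$. Restricting attention to stationary equilibria can therefore understate the loss by an arbitrarily large factor.

## 4 Convex Discounting without Commitment

In this section $d$ is convex and $d(t)\to0$ as $t\to\infty$. Agents are *sophisticated*: at each decision they discount from the current time, and they correctly anticipate their own later choices. Sojourn times are constant in time.

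### 4.1 Existence of Stationary Equilibrium

Fix $\mu\in\mathcal U_m$, and write $\tau_i=\tau_i(\mu)$ and $\sigma=\sigma(\mu)$. Draw $a_1,a_2,\dots$ independently from $\sigma$, and let $S_k=\tau_{a_1}+\dots+\tau_{a_k}$. Postponing this reward stream by $y$ costs
$$\Phi(y)=\mathbb E\sum_{k\ge1}r_{a_k}\big(d(S_k)-d(S_k+y)\big).$$
The series converges even if $d$ is not summable (Appendix F). The gain from taking action $j$ now and following $\sigma$ afterwards, relative to following $\sigma$ at once, is
$$Q_j(\mu)=r_jd(\tau_j)-\Phi(\tau_j).$$

**Definition 3.** A distribution $\mu\in\mathcal U_m$ is a *sophisticated stationary equilibrium* if it is supported on $\arg\max_jQ_j(\mu)$.

For $d(t)=e^{-\beta t}$ we have $\Phi(y)=(1-e^{-\beta y})\,\mathbb EV(a)$. The condition is then Bellman's equation, so Definitions 2 and 3 agree.

**Proposition 3.** If $d$ is convex and tends to zero, every game has a sophisticated stationary equilibrium.

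The proof is in Appendix F.

### 4.2 Price of Anarchy

For $L\in(0,\infty]$ define
$$D(y)=\int_0^yd(t)\,dt,\qquad\chi_d(L)=\sup_{0<y\le L,\ y<\infty}\frac{D(y)}{y\,d(y)}\in[1,\infty].$$

**Theorem 4.** Let $d$ be convex and tend to zero. Over games with $\tau_+\le L$, the PoA of sophisticated stationary equilibria is exactly
$$1+\chi_d(L)\ \text{ under Assumption 1},\qquad2\chi_d(L)\ \text{ under Assumption 2}.$$

*Sketch of Proof:* Let $g=\mathrm{SW}(\mu)/m$. Postponing a continuous reward stream of rate $g$ by $y$ would cost $gD(y)$. The main step is to prove $\Phi(y)\le gD(y)$ at equilibrium. The difficulty is that a mixed strategy could collect its rewards ahead of its long-run rate. We exclude this by writing the equilibrium conditions as balance equations and summing them across a suitable cut between short and long actions. It follows that $F_j\le\chi_d(L)g$ for all $j$, and Lemma 1 applies. See Appendix G. ∎

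Evaluating $\chi_d$ gives the following values.

**Corollary 2.** Under Assumption 1 and $\tau_+\le L<\infty$, the PoA of sophisticated stationary equilibria is:

| $d(t)$ | PoA |
|---|---|
| $t^{-\alpha}$, $0<\alpha<1$ | $1+\dfrac1{1-\alpha}$ (also for $L=\infty$) |
| $t^{-\alpha}$, $\alpha\ge1$ | $\infty$ |
| $1/(1+t)$ | $1+(1+1/L)\log(1+L)$ |
| $e^{-\beta t}$ | $1+\dfrac{e^{\beta L}-1}{\beta L}$ |

The last row is the bound $M+1$ of [9]. Theorem 4 shows that it becomes $2M$ with shared resources. The first two rows do not contradict the value 2 in [9], which concerns a different equilibrium notion. They show that this value does not survive the loss of commitment.

## 5 Conclusions

With commitment, the PoA is determined by the tail of the discount function. Without commitment, for convex $d$ tending to zero, it is determined by the ratio between the average of $d$ on $[0,y]$ and its value at $y$.

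Our games are stateless and have deterministic sojourn times, so the multi-state question raised in [9] is not settled here. We have not treated dynamics other than processor sharing, sophisticated agents with non-convex $d$, or naive agents who revise their plans without anticipating it.

## References

1. Blum, A., Even-Dar, E., Ligett, K.: Routing without regret: on convergence to Nash equilibria of regret-minimizing algorithms in routing games. PODC (2006)
2. Cohen, J.W.: The multiple phase service network with generalized processor sharing. Acta Informatica 12 (1979)
3. Courcoubetis, C., Dimakis, A.: Closed non-atomic resource allocation games. arXiv:2007.08318 (2020)
4. Courcoubetis, C., Dimakis, A.: Stationary equilibrium of mean field games with congestion-dependent sojourn times. AAMAS (2023)
5. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Amer. Math. Soc. 3 (1952)
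6. Halkin, H.: Necessary conditions for optimal control problems with infinite horizons. Econometrica 42 (1974)
7. Hutter, M.: General discounting versus average reward. arXiv:cs/0605040 (2006)
8. Kleinberg, J., Oren, S., Raghavan, M.: Planning problems for sophisticated agents with present bias. arXiv:1603.08177 (2016)
9. Li, Y., Dimakis, A., Courcoubetis, C.A.: On the effect of time preferences on the price of anarchy. arXiv:2504.20774 (2025)
10. Mas-Colell, A.: On a theorem of Schmeidler. J. Math. Econom. 13 (1984)
11. Phelps, E.S., Pollak, R.A.: On second-best national saving and game-equilibrium growth. Rev. Econ. Stud. 35 (1968)
12. Roughgarden, T.: Intrinsic robustness of the price of anarchy. J. ACM 62(5) (2015)
13. Strotz, R.H.: Myopia and inconsistency in dynamic utility maximization. Rev. Econ. Stud. 23 (1955)

## Appendix A. Proof of Theorem 1

We work with distributions over plans, in the manner of [10], and use Glicksberg's theorem [5]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has nonempty convex values and a closed graph.

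Let $\mathcal P$ be the set of Borel measures of mass $m$ on the compact space $A^{\mathbb N}$, with the weak topology. Let $\mathcal X$ be the set of tuples $(X_i)_{i\in A}$ of functions on $[0,\infty)$ with $X_i(0)=0$ and all difference quotients in $[1/\tau_+,1/\tau_-]$. Give $\mathcal X$ the topology of locally uniform convergence. Both sets are compact, convex and metrizable.

Each $X\in\mathcal X$ defines completion times $S_k(a,X)\ge k\tau_-$, which are jointly continuous in $(a,X)$. Let $I(a,X,t)=a_k$ for $S_{k-1}\le t<S_k$, and put
$$\mu^{P,X}_i(t)=P\{a:I(a,X,t)=i\},\qquad\Lambda_i(P,X)(t)=\int_0^t\frac{ds}{\tau_i(\mu^{P,X}(s))}.$$

*The map $\Lambda:\mathcal P\times\mathcal X\to\mathcal X$ is continuous.* Let $(P^N,X^N)\to(P,X)$. The law of each $S_k(\cdot,X)$ under $P$ has at most countably many atoms. So for all but countably many $t>0$, $P$-almost no plan has a completion at $t$.

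For such $t$, the function $I(\cdot,\cdot,t)$ is continuous at $(P\otimes\delta_X)$-almost every point. Since $P^N\otimes\delta_{X^N}\to P\otimes\delta_X$ weakly, we get $\mu^{P^N,X^N}(t)\to\mu^{P,X}(t)$. Dominated convergence proves the claim.

*Summable $d$.* The $k$th term of $V(a,X)$ is at most $r_+d(k\tau_-)$, so $V$ is jointly continuous. Hence the correspondence
$$B(X)=\Big\{P\in\mathcal P:\int V(a,X)\,P(da)=m\max_aV(a,X)\Big\}$$
has nonempty convex values and a closed graph. A fixed point of $(P,X)\mapsto B(X)\times\{\Lambda(P,X)\}$ gives a dynamic equilibrium with path $\mu^{P,X}$.

*Non-summable $d$.* Let $(P^N,X^N)$ be a fixed point for the summable function $d_N(t)=d(t)e^{-t/N}$. Pass to a subsequence converging to $(P,X)$. By continuity, $X=\Lambda(P,X)$.

Suppose that a plan in the support of $P$ has an improvable initial segment $(a_1,\dots,a_k)$. The two strict inequalities that express this persist for $(d_N,X^N)$ when $N$ is large. The cylinder of plans with this segment is open and closed, and it has positive $P$-mass. It therefore has positive $P^N$-mass for large $N$. This contradicts the unimprovability of $P^N$-almost every plan. ∎

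## Appendix B. Proof of Theorem 2

Fix a path. For a plan $a$, let $I(u)$ be the action it executes at time $u$, and set
$$w_a(s,t)=\int_s^tF_{I(u)}(\mu(u))\,du .$$
A complete execution of action $i$ contributes exactly $r_i$ to this integral. In a dynamic equilibrium, Fubini's theorem gives
$$\int w_a(s,t)\,P(da)=\int_s^t\mathrm{SW}(\mu(u))\,du.\tag{1}$$

**Lemma 2.** Let $C=r_+(1+2\tau_+/\tau_-)$. For every unimprovable plan $a$, every action $i$, and all $s,h>0$,
$$w_a(s,s+h)\ge q_h(s)\Big(\int_s^{s+h}F_i(\mu(u))\,du-C\Big).$$

*Proof.* If $h<2\tau_+$, the right side is negative. Otherwise let $S_j$ and $S_k$ be the first and last completion times of $a$ in $[s,s+h]$. Then $S_j<s+\tau_+\le s+h-\tau_+<S_k$.

Replace the actions between $S_j$ and $S_k$ by as many executions of $i$ as end strictly before $S_k$. Their number $N$ is at least $X_i(S_k)-X_i(S_j)-1$, so $Nr_i\ge\int_s^{s+h}F_i-C$. Since $a$ is unimprovable,
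$$Nr_i\,d(s+h)\le\sum_{l=j+1}^kr_{a_l}d(S_l)\le d(s)\,w_a(s,s+h).\qquad∎$$

**Upper bound.** Lemmas 1(b) and 2 give, for every unimprovable plan,
$$w_a(s,s+h)\ge q_h(s)\Big(\frac{h\,\mathrm{SW}^*}{2m}-C\Big).\tag{2}$$
Integrate over $a$ and over $s\in(0,T)$. By (1),
$$h\int_0^{T+h}\mathrm{SW}(\mu(u))\,du\ge\Big(\frac{h\,\mathrm{SW}^*}2-mC\Big)\int_0^Tq_h(s)\,ds .$$
For large $h$ it follows that $\underline{\mathrm{SW}}\ge(\mathrm{SW}^*/2-mC/h)\theta_h$. Letting $h\to\infty$ gives $\underline{\mathrm{SW}}\ge\theta(d)\,\mathrm{SW}^*/2$.

**Lower bound.** Fix $N\ge4$ and $h>0$, and put $H=Nh$. Take $m=1$ and three actions:
$$(r_0,\tau_0)=\Big(\frac hN,\ h\Big),\qquad(r_1,\tau_1)=\big(H,\ \max\{3h,H\mu_1\}\big),\qquad(r_2,\tau_2)=(H-h,\ H+h).$$
Placing mass $3/N$ on action 1 and the rest on action 2 shows that
$$\mathrm{SW}^*\ge1+\Big(1-\frac3N\Big)\frac{N-1}{N+1}.\tag{3}$$

Consider any dynamic equilibrium. Action 1 always ends sooner than action 2 and pays more, so no unimprovable plan uses action 2. Actions 0 and 1 contribute at most $1/N$ and $1$, respectively, to $\mathrm{SW}(\mu(t))$. It remains to bound how often action 1 is in use.

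Suppose an unimprovable plan executes action 1 on an interval $[s,u)$ containing $t$. Then $u-s\ge3h$ and $t<u\le t+H$. Replacing this execution by one execution of action 0 would end earlier, so
$$H\,d(u)\ge\frac hN\,d(s+h)\ge\frac hN\,d(u-2h).$$
Hence $q_h(v)\ge N^{-2}$ for all $v\in[u-2h,u-h]$.

Put $K=2H+2h$ and $\Delta=q_h-q_K\ge0$, with $\Delta(v)=0$ for $v\le0$. For $v\in[u-2h,u-h]$ we have $v+h\le t+H$ and $v+K\ge t+2H$. Therefore
$$q_K(v)=q_h(v)\,\frac{d(v+K)}{d(v+h)}\le q_h(v)\,q_H(t+H)\le q_h(v)\,q_h(t+H).$$
Thus $\Delta(v)\ge N^{-2}(1-q_h(t+H))$ on an interval of length $h$ inside $[t-2h,t+H]$. Integrating over that interval gives
$$1\le q_h(t+H)+\frac{N^2}h\int_{t-2h}^{t+H}\Delta(v)\,dv .$$

This holds for almost every $t$ with $\mu_1(t)>0$, and its right side is always nonnegative. So for almost every $t$,
$$\mathrm{SW}(\mu(t))\le\frac1N+q_h(t+H)+\frac{N^2}h\int_{t-2h}^{t+H}\Delta(v)\,dv .$$

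Choose $T_k\to\infty$ along which the average of $q_h$ over $[0,T_k]$ tends to $\theta_h$. Along this sequence, the averages of $\Delta$ have upper limit at most $\theta_h-\theta_K\le\theta_h-\theta(d)$. The window of integration has length $(N+2)h$, so
$$\underline{\mathrm{SW}}\le\frac1N+\theta_h+N^2(N+2)\big(\theta_h-\theta(d)\big).$$
For fixed $N$ and large $h$, the right side is at most $\theta(d)+2/N$. This bound holds for every dynamic equilibrium of the game. Combining it with (3) and letting $N\to\infty$ completes the proof. ∎

## Appendix C. Proof of Proposition 1

If $\mu_i\le\mu_i'$ and $\mu_i'>0$, then $\tau_i(\mu)\le\tau_i(\mu')$. Otherwise we would have $x_i(\mu)<x_i(\mu')$, contradicting Assumption 1. On $\mathcal U_m$ define
$$\Gamma(\mu)=\sum_i(\mu_i^\dagger-\mu_i)F_i(\mu)=\sum_i(\mu_i^\dagger-\mu_i)\big(F_i(\mu)-F_i(\mu^\dagger)\big)+\sum_i(\mu_i^\dagger-\mu_i)F_i(\mu^\dagger).$$
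Each term of the first sum on the right is nonnegative. The second sum is nonnegative because $\mu^\dagger$ is an equilibrium.

If $\Gamma(\mu)=0$, then $F_i(\mu)=F_i(\mu^\dagger)$ whenever $\mu_i>0$, and the second sum vanishes. Hence $\mathrm{SW}(\mu)=\mathrm{SW}(\mu^\dagger)$. By compactness, for each $\varepsilon>0$ there is $K$ such that
$$|\mathrm{SW}(\mu)-\mathrm{SW}(\mu^\dagger)|\le\varepsilon+K\,\Gamma(\mu)\quad\text{on }\mathcal U_m .$$
It therefore suffices to show that the time average of $\Gamma(\mu(t))$ tends to 0.

Multiply Lemma 2 by $\mu_i^\dagger/m$, sum over $i$, and integrate over $a$. By (1),
$$\int_s^{s+h}\Gamma(\mu(u))\,du\le\big(1-q_h(s)\big)\frac{mhr_+}{\tau_-}+mC .$$
Since $\theta(d)=1$, the average of $1-q_h$ tends to 0 for every $h$. Averaging over $s$ shows that the time averages of $\Gamma$ have upper limit at most $mC/h$. Let $h\to\infty$. ∎

## Appendix D. Proof of Proposition 2

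The hypothesis implies that $d$ is summable. The convergence $q_h(t)\to e^{-\beta h}$ is uniform for $h\in[0,L]$, because $q_h(t)$ is monotone in $h$ and the limit is continuous.

**Upper bound.** Fix a dynamic equilibrium. Let $W(t)$ be the largest utility, discounted from time 0, of a plan started at time $t$. The function $W$ is nonincreasing. It is also continuous, being the maximum over $A^{\mathbb N}$ of a jointly continuous function. It satisfies
$$r_i\,d(T_i(t))\le W(t)-W(T_i(t)),\tag{4}$$
with equality at every step of a best response.

Define a measure on $(0,\infty)$ by $G(ds)=-dW(s)/d(s)$. Along a best response, equality in (4) and the monotonicity of $d$ give $r_{a_k}\ge G(S_{k-1},S_k]$. Hence $w_a(0,T+L)\ge G(0,T]$, and by (1),
$$m\,G(0,T]\le\int_0^{T+L}\mathrm{SW}(\mu(t))\,dt.\tag{5}$$

Given $\varepsilon>0$, choose $t_0>0$ such that $d(s)/d(u)\le(1+\varepsilon)e^{\beta(u-s)}$ whenever $t_0\le s\le u\le s+L$. For $s\in(t,T_i(t)]$, put $z=X_i(t)+1-X_i(s)\in[0,1)$. Since $X_i$ has slope at least $1/L$, we have $T_i(t)-s\le Lz$. So for $t\ge t_0$, inequality (4) gives
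$$r_i\le(1+\varepsilon)\int_{(t,T_i(t)]}e^{\beta Lz}\,G(ds).$$

Integrate against $dX_i(t)$ over $[t_0,T]$ and exchange the integrals. For fixed $s$ we have $dz=dX_i(t)$, and $\int_0^1e^{\beta Lz}dz=M$. Therefore
$$\int_{t_0}^TF_i(\mu(t))\,dt\le(1+\varepsilon)M\,G(0,T+L].$$
Lemma 1(a) and (5) now give
$$(T-t_0)\,\mathrm{SW}^*\le\big(1+(1+\varepsilon)M\big)\int_0^{T+2L}\mathrm{SW}(\mu(t))\,dt .$$
Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.

**Lower bound.** Take $m=1$, $\eta\in(0,1)$, $\varepsilon\in(0,L)$, and
$$(r_1,\tau_1)=\big(\varepsilon,\ \varepsilon\max\{\eta,\mu_1\}\big),\qquad(r_2,\tau_2)=\big((1-\eta)ML,\ L\big).$$
An execution of action 2 started at time $s$ can be replaced by $N=\lceil L/\varepsilon\rceil-1$ executions of action 1, which end strictly earlier. Their utility, divided by $d(s+L)$, is at least
$$\varepsilon\sum_{k=1}^N\frac{d(s+k\varepsilon)}{d(s+L)}\ \xrightarrow[s\to\infty]{}\ \varepsilon\sum_{k=1}^Ne^{\beta(L-k\varepsilon)}.$$
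The limit tends to $ML>r_2$ as $\varepsilon\to0$. So for small $\varepsilon$ there is a time after which no unimprovable plan starts action 2. Every dynamic equilibrium then has $\underline{\mathrm{SW}}=1$.

The distribution $(\eta,1-\eta)$ has welfare $1+(1-\eta)^2M$. Let $\eta\to0$. ∎

## Appendix E. Proof of Theorem 3

Suppose first that $\sup_sq_h(s)=1$ for every $h$. Let $\mu$ be a stationary equilibrium with $\mu_i>0$. The constant plan $i$ is a best response, so (2) gives
$$hF_i(\mu)\ge q_h(s)\Big(\frac{h\,\mathrm{SW}^*}{2m}-C\Big).$$
Take the supremum over $s$, divide by $h$, and let $h\to\infty$. We obtain $F_i(\mu)\ge\mathrm{SW}^*/(2m)$, and hence $\mathrm{SW}(\mu)\ge\mathrm{SW}^*/2$.

For tightness, delete action 0 from the game in Appendix B and put all mass on action 1. For every $k$, the constant plan 1 makes the $k$th reward as large and as early as possible. This is therefore a stationary equilibrium, with welfare 1. The bound (3) tends to 2.

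Now suppose that $\sup_sq_h(s)=c<1$ for some $h$. Take two uncongested actions with $(r,\tau)=(1,1)$ and $(N^2,N)$, where $N$ is an integer. The long action, started at time $s$, has utility
$$N^2d(s+N)\le N^2c^{\lfloor(N-1)/h\rfloor}d(s+1)\le d(s+1)$$
for large $N$, uniformly in $s\ge0$. Replacing it by $N$ short actions keeps the end time and loses no utility. So placing all mass on the short action is a stationary equilibrium, with welfare $m$. The optimum is $Nm$, and $N$ can be arbitrarily large.

Both lower-bound games satisfy Assumption 1. ∎

## Appendix F. Proof of Proposition 3

By convexity, $d(t)-d(t+y)$ is nonincreasing in $t$. If $l$ is an integer with $y\le l\tau_-$, the $k$th term of $\Phi(y)$ is therefore at most
$$r_+\big(d(k\tau_-)-d((k+l)\tau_-)\big).$$
These bounds telescope to a finite sum. The expectation of each term is continuous in $(\mu,y)$, so each $Q_j$ is finite and continuous on $\mathcal U_m$.

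Map $\mu$ to the set of distributions in $\mathcal U_m$ supported on $\arg\max_jQ_j(\mu)$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point. ∎

## Appendix G. Proof of Theorem 4

**Lemma 3.** Let $\mu$ be a sophisticated stationary equilibrium, and let $g=\mathrm{SW}(\mu)/m$. Then $r_j\,d(\tau_j)\le g\,D(\tau_j)$ for every action $j$.

*Proof.* By the definition of $\sigma$, we have $g=\sum_i\sigma_ir_i/\sum_i\sigma_i\tau_i$.

*Step 1: balance equations.* Let $d'$ be the right derivative of $d$. It is negative and nondecreasing, because $d$ is convex, positive and tends to zero. With $S_0=0$, define for $v,y>0$
$$\psi(v)=\mathbb E\sum_{k\ge0}\big(-d'(v+S_k)\big),\qquad p(v,y)=\int_v^{v+y}\psi .$$
The function $\psi$ is positive and nonincreasing, so $p(v,y)$ is nonincreasing in $v$.

We have $d(y)=\sum_{k\ge0}\big(d(y+S_k)-d(y+S_{k+1})\big)$, and $a_{k+1}$ is independent of $S_k$. Tonelli's theorem, applied to this series and to the series for $\Phi$, gives
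$$d(y)=\sum_i\sigma_i\,p(y,\tau_i),\qquad\Phi(y)=\sum_i\sigma_ir_i\,p(\tau_i,y).\tag{6}$$
The first identity also shows that $\psi$ is finite. By (6),
$$Q_j=\sum_i\sigma_i\big(r_j\,p(\tau_j,\tau_i)-r_i\,p(\tau_i,\tau_j)\big).\tag{7}$$
The bracket is antisymmetric in $(i,j)$, so $\sum_j\sigma_jQ_j=0$. At equilibrium it follows that $Q_j\le0$ for all $j$, with equality whenever $\sigma_j>0$.

*Step 2: a cut between short and long actions.* Define
$$R(v)=\sum_{i:\,\tau_i\le v}\sigma_ir_i,\qquad Z(v)=\sum_i\sigma_i\min\{\tau_i,v\}.$$
We claim that
$$R(v)\le g\,Z(v)\quad\text{for all }v>0.\tag{8}$$

We use the following comparison, which follows from the layer-cake formula. If finite measures on $(u,\infty)$ satisfy $\nu(u,v]\le\nu'(u,v]$ for all $v>u$, then $\int f\,d\nu\le\int f\,d\nu'$ for every nonnegative nonincreasing $f$.

Since $R$ is a step function and $Z$ is nondecreasing, $R/Z$ attains its maximum $c>0$ at a point $u=\tau_b$ with $\sigma_b>0$. Split the support of $\sigma$ into $A^-=\{j:\tau_j\le u\}$ and $A^+=\{i:\tau_i>u\}$. If $A^+$ is empty, then $c=g$ and (8) holds. Suppose it is not empty.

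Sum $\sigma_jQ_j=0$ over $j\in A^-$. In (7), the terms with both indices in $A^-$ cancel, leaving
$$\sum_{j\in A^-}\sum_{i\in A^+}\sigma_j\sigma_i\,r_j\,p(\tau_j,\tau_i)=\sum_{j\in A^-}\sum_{i\in A^+}\sigma_j\sigma_i\,r_i\,p(\tau_i,\tau_j).\tag{9}$$
Since $\tau_j\le u$ on $A^-$, the left side is at least
$$R(u)\sum_{i\in A^+}\sigma_i\int_u^{u+\tau_i}\psi.\tag{10}$$

On the right side, $p(\tau_i,\tau_j)\le\tau_j\psi(\tau_i)$ and $\sum_{j\in A^-}\sigma_j\tau_j\le Z(u)$. So the right side is at most $Z(u)\int_{(u,\infty)}\psi\,dR$. By the choice of $u$, we have $R(v)-R(u)\le c\,(Z(v)-Z(u))$ for all $v>u$. The comparison therefore bounds the right side of (9) by
$$c\,Z(u)\int_{(u,\infty)}\psi\,dZ=R(u)\sum_{i\in A^+}\sigma_i\int_u^{\tau_i}\psi .$$
This is strictly smaller than (10), because $\psi>0$ and $u>0$. The contradiction proves (8).

*Step 3: the cost of postponement.* Apply the comparison on $(0,\infty)$ to (8), with $f(v)=\psi(y+v)$. By the first identity in (6),
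$$\sum_i\sigma_ir_i\,\psi(\tau_i+y)\le g\sum_i\sigma_i\int_0^{\tau_i}\psi(y+v)\,dv=g\,d(y).$$
Integrating in $y$ and using the second identity in (6) gives $\Phi(y)\le gD(y)$. Finally, $Q_j\le0$ gives $r_jd(\tau_j)\le\Phi(\tau_j)\le gD(\tau_j)$. ∎

**Upper bounds.** If $\tau_+\le L$, Lemma 3 gives $m\max_jF_j(\mu)\le\chi_d(L)\,\mathrm{SW}(\mu)$. Lemma 1, applied to the constant path $\mu$, gives both upper bounds.

**Lower bounds.** Fix a finite $y\in(0,L]$, $\varepsilon\in(0,y)$ and $\eta\in(0,1)$. Set
$$\rho=\frac{\varepsilon}{y\,d(y)}\sum_{k\ge1}\big(d(k\varepsilon)-d(k\varepsilon+y)\big).$$
Since $d(t)-d(t+y)$ is nonincreasing and $d$ tends to zero,
$$\rho\,y\,d(y)\ge\int_\varepsilon^\infty\big(d(t)-d(t+y)\big)\,dt=\int_\varepsilon^{\varepsilon+y}d(t)\,dt .$$
Hence $\liminf_{\varepsilon\to0}\rho\ge D(y)/(y\,d(y))$, also when $D(y)=\infty$.

Take $m=1$, put $z=\max\{\eta,\mu_1+\mu_3\}$, and define
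$$(r_1,\tau_1)=(\varepsilon,\ \varepsilon z),\qquad(r_2,\tau_2)=(\rho y,\ y),\qquad(r_3,\tau_3)=(\rho y,\ yz).$$
All sojourn times are at most $y$. This is the shared resource model of Section 2.1 with one resource, $b=1$, $\gamma=(\varepsilon,0,y)$, $t=(\eta\varepsilon,y,\eta y)$ and $w=z-\eta$. It therefore satisfies Assumption 2.

At $\mu=(1,0,0)$ we have $z=1$ and $\Phi(y)=\rho\,y\,d(y)$, so $Q_1=Q_2=Q_3=0$. This distribution is a sophisticated stationary equilibrium with welfare 1. The distribution $(0,1-\eta,\eta)$ has welfare $(2-\eta)\rho$.

If action 3 is deleted, the game satisfies Assumption 1 and keeps the same equilibrium. The distribution $(\eta,1-\eta)$ then has welfare $1+(1-\eta)\rho$.

Letting $\varepsilon,\eta\to0$ and taking the supremum over $y$ gives the lower bounds $2\chi_d(L)$ and $1+\chi_d(L)$, respectively. ∎
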